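# The Sample Cost of Reducing High-Dimensional Linear Regression to Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a denoiser for a set $\Theta\subseteq\mathbb R^p$ can be converted into an estimator for linear regression over $\Theta$. The set is arbitrary. The design is Gaussian, with unknown covariance whose eigenvalues lie in $[1,\kappa]$, and the response has variance at most one. Suppose the denoiser satisfies an oracle inequality with leading constant $\alpha$ under sub-Gaussian noise of level $\tau$. Let $d$ be the first degree at which the Chebyshev polynomial $T_d\big(\frac{\kappa+1}{\kappa-1}\big)$ exceeds $\alpha$. For fixed $\alpha$ and $\kappa$, we give a one-pass estimator that matches the denoiser's error, up to a constant factor and an additive $O(\tau)$, using $\tilde O(\tau^{-2}+p^{1-1/d}\tau^{-2/d})$ samples. If the denoiser is guaranteed only for white Gaussian noise, the sample bound holds with $d+1$ in place of $d$. Both bounds are optimal for black-box reductions up to logarithmic factors, provided $\alpha$ is not exactly a Chebyshev value and $\tau$ lies between $p^{-1/2}$ and a small constant. For such $\alpha$, if one-way functions exist, the exponent $1-1/d$ cannot in general be improved even by polynomial-time estimators designed for the particular set $\Theta$.

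## 1. Introduction

Yang, Lozano and Ravikumar (2014) proposed a two-step recipe for structured regression. The first step forms a linear estimate that ignores the structure and approximately undoes the design covariance. The second cleans this estimate with a simple map, such as soft-thresholding, that ignores the design. The recipe thus reduces regression to *denoising*. Their best rates require a decomposable regularizer and a diagonally dominant covariance, and they leave the relaxation of the latter condition open.

The same division of labor is well understood for isotropic designs. One can project a linear estimate onto the structure set (Plan et al., 2017), iterate such projections (Oymak et al., 2018), or insert a general denoiser into message passing (Metzler et al., 2016). For correlated designs, guarantees typically use special properties. Examples are decomposability (Negahban et al., 2012), an enlarged sparsity or rank (Jain et al., 2014), and a sufficiently contractive denoiser residual (Ryu et al., 2019). Work on approximate projections uses a second, "head" oracle (Hegde et al., 2015). The difficulty is that a general covariance cannot be estimated from $n\ll p$ samples. This leads to the following question:

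> Given a denoiser for an arbitrary structure, how many samples are needed to reach its accuracy in regression with an unknown, well-conditioned covariance?

The answer depends on the leading constant $\alpha$ of the denoiser's oracle inequality. This constant determines the *exponent* of $p$, which jumps each time $\alpha$ crosses a value of a Chebyshev polynomial. Table 1 gives an example. Every finite $\alpha$ gives an exponent below one. For denoisers that tolerate sub-Gaussian noise, $\alpha=1$ gives exponent zero at every condition number.

*Table 1. Sample cost of the best black-box reduction for $\kappa=3$ and $p^{-1/2}\le\tau\le c$, up to logarithmic factors.*

| Leading constant | Guarantee for sub-Gaussian noise | Guarantee for white noise only |
|---|---|---|
| $1<\alpha<2$ | $\tau^{-2}$ | $p^{1/2}\tau^{-1}$ |
| $2<\alpha<7$ | $p^{1/2}\tau^{-1}$ | $p^{2/3}\tau^{-2/3}$ |
| $7<\alpha<26$ | $p^{2/3}\tau^{-2/3}$ | $p^{3/4}\tau^{-1/2}$ |

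The closest precedent is Kong and Valiant (2018). They approximate the inverse covariance by a polynomial to estimate a scalar, the explained variance, with sample sizes of the form $p^{1-1/d}$. We use their idea to recover the whole parameter through a denoiser, and we prove matching lower bounds. Our update takes a long gradient step, denoises, and then makes a short move, as Allen-Zhu et al. (2017) do with low-rank projections. The lower bounds use the classical worst case for Krylov methods (Greenbaum, 1979). Hiding a pseudorandom seed in the target goes back to Decatur et al. (1999) and Servedio (2000).

Computational barriers under unknown covariance are known for ill-conditioned sparse regression (Kelner et al., 2024; Buhai et al., 2024) and for testing linear functionals (Xie and Huang, 2026). The barrier here concerns $\ell_2$ consistency at a bounded condition number.

## 2. Setup

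We observe $n$ independent copies of
$$y=x^\top\theta^*+w,\qquad x\sim N(0,\Sigma),\quad w\sim N(0,\sigma^2),$$
with $w$ independent of $x$. Both $\Sigma$ and $\sigma$ are unknown. For a known $\kappa>1$ we assume:

**(C1)** $I\preceq\Sigma\preceq\kappa I$.

**(C2)** $\operatorname{Var}(y)\le1$. In particular, $\|\theta^*\|\le 1$.

Unmarked norms are Euclidean or operator norms. Constants $c,C$, and those hidden in $O(\cdot)$, depend only on $\kappa$ and on the constant $\alpha$ defined next. The notation $\tilde O$ also hides logarithmic factors.

### 2.1. Denoisers

A random vector $\xi$ is *$\tau$-sub-Gaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\tau^2\|v\|^2/2}$ for all $v$. Let $\Theta\subseteq\mathbb R^p$ be nonempty, $\alpha\ge1$, and $0<\tau<1$. A measurable map $D:\mathbb R^p\to\mathbb R^p$ is an *$(\alpha,\tau,r)$-denoiser* for $\Theta$ if, for every $u\in\mathbb R^p$,
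$$\mathbb P\Big(\|D(u+\xi)-u\|\le\alpha\operatorname{dist}(u,\Theta)+r\Big)\ge0.9. \tag{1}$$
We distinguish two versions.

**(C-Sub)** Inequality (1) holds for every $\tau$-sub-Gaussian $\xi$.

**(C-White)** Inequality (1) holds for $\xi\sim N(0,\tau^2I)$.

**Example 1.** Soft-threshold at level $\lambda=\tau\sqrt{2\log(20p)}$. When $\|\xi\|_\infty\le\lambda$, coordinate $i$ has error at most $\min(|u_i|,2\lambda)$. So (C-Sub) holds for the $k$-sparse vectors, with $\alpha=1$ and $r=2\lambda\sqrt k$.

**Example 2.** Let $\hat v$ be a nearest point to $u+\xi$ in a set $S$. For each $v\in S$,
$$\|\hat v-u\|\le\|v-u\|+2\sup_{a\ne a'\in S}\frac{\langle\xi,a-a'\rangle}{\|a-a'\|}. \tag{2}$$
This follows from $\|\hat v-u\|^2-\|v-u\|^2\le2\langle\xi,\hat v-v\rangle$ and $\|\hat v-v\|\le\|\hat v-u\|+\|v-u\|$. Let $W$ be the Gaussian width of the normalized differences of a closed set $\Theta$. By Talagrand's comparison inequality (Vershynin, 2018, §8.6), the supremum for $S=\Theta$ has mean at most $C\tau W$. Projection onto $\Theta$ therefore satisfies (C-Sub) with $\alpha=1$ and $r=C\tau W$.

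**Example 3.** Suppose $\Theta$ is closed and $\|D(v+\xi)-v\|\le r$ with probability $0.9$ for each $v\in\Theta$. If the residual $z\mapsto z-D(z)$ is $\alpha$-Lipschitz, then (1) follows by comparing $u$ with its nearest point in $\Theta$. Thus every Lipschitz denoiser that is accurate on $\Theta$ has a finite $\alpha$.

### 2.2. Known Covariance

Let $X$ be the design matrix, $\mathbf y$ the response vector, and $\chi=\|\mathbf y\|^2/(n\operatorname{Var}y)$. Given $\mathbf y$, the vector $\Sigma^{-1}X^\top\mathbf y/n$ is Gaussian with mean $\chi\theta^*$ and covariance at most $\chi I/n$. So if $\Sigma$ is known, $\theta^*\in\Theta$ and (C-Sub) holds, then $O(\tau^{-2})$ samples and one call to $D$ give error $O(r+\tau)$ with probability $0.8$. This is our benchmark.

### 2.3. Outline

Define
$$\alpha_j=T_j\Big(\frac{\kappa+1}{\kappa-1}\Big),\qquad d=\min\{j:\alpha_j>\alpha\}.$$
Here $1=\alpha_0<\alpha_1<\cdots$ tends to infinity. Put $\bar d=d$ under (C-Sub) and $\bar d=d+1$ under (C-White), and let
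$$N=\tau^{-2}+p^{1-1/\bar d}\,\tau^{-2/\bar d}. \tag{3}$$
Section 3 shows that $\tilde O(N)$ samples suffice. Section 4 gives the lower bounds. Proofs are in the appendix.

## 3. The Elem-Cheb Estimator

Let $s=1/\alpha_d$ and $\nu=1-\alpha s>0$. The polynomial
$$Q(\lambda)=1-s\,T_d\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big)=\sum_{i=1}^d\gamma_i\lambda^i$$
has no constant term, and $A=Q(\Sigma)$ has spectrum in $[1-s,1+s]$.

Given a point $\theta$ and $d$ fresh batches $(X_i,\mathbf y_i)$ of $m$ samples each, write $\widehat\Sigma_i=X_i^\top X_i/m$ and set
$$v_1=\frac{X_1^\top(\mathbf y_1-X_1\theta)}m,\qquad v_i=\widehat\Sigma_iv_{i-1},\qquad V(\theta)=\sum_{i=1}^d\gamma_iv_i. \tag{4}$$
This is an unbiased estimate of $A(\theta^*-\theta)$. Its error may have very large norm, but it is small in each fixed direction.

Let $H$ be a grid of mesh $\nu/(8\alpha)$ in $[\frac1{1+s},\frac1{1-s}]$. The *Elem-Cheb* estimator starts at $\theta=0$ and performs $L$ rounds of two steps.

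1. Compute $V=V(\theta)$. For each $\eta\in H$, call $D$ at $z=\theta+\eta V$. Let $\mathcal C$ consist of the nonzero vectors $D(z)-\theta$, scaled to unit length.
2. Compute an independent copy $V'$ of $V$. Choose $h\in\mathcal C$ maximizing $\langle V',h\rangle$, and update
$$\theta\leftarrow\theta+\tfrac12\big(\langle V',h\rangle-\tau\big)_+\,h.$$
If $\mathcal C$ is empty, leave $\theta$ unchanged.

Under (C-White), the noise in a query must be made white without knowledge of $\Sigma$. We add complementary Gaussian noise, a standard device in average-case reductions (see Brennan and Bresler, 2020). Define
$$\Pi_j=\sum_{i=j}^d\gamma_i\widehat\Sigma_i\cdots\widehat\Sigma_{j+1},\qquad B_j=\Big[\frac{\eta\,t_j}m\,\Pi_jX_j^\top\Big].$$
An empty product is $I$. The bracket $[B]$ equals $B$ if $\|B\|\le\tau/\sqrt{2d}$, and is zero otherwise. Step 1 now calls $D$ at
$$z=\theta+\eta V+N\Big(0,\ \tau^2I-\sum_{j=1}^d B_jB_j^\top\Big) \tag{5}$$
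for every $\eta\in H$ and every $t\in\mathcal T=(m^{-1}\mathbb Z\cap[0,C])^d$.

### 3.1. Error Bounds

**Theorem 1.** *Assume (C1) and (C2). Let $D$ be an $(\alpha,\tau,r)$-denoiser for any set $\Theta$, under (C-Sub) or (C-White). For $0<\delta<1$, put $\Lambda=\log\frac{2p}{\tau\delta}$. With suitable $L=O(\Lambda)$ and $m=O(\Lambda N)$, Elem-Cheb uses $n=O(\Lambda^2N)$ samples, and with probability at least $1-\delta$ its output satisfies*
$$\|\widehat\theta-\theta^*\|\le C\big(r+\tau+\operatorname{dist}(\theta^*,\Theta)\big).$$
*Under (C-Sub), it makes $O(\Lambda)$ calls to $D$, and otherwise needs one pass, $O(np)$ arithmetic operations and $O(p)$ memory. Under (C-White), the number of calls and the running time are polynomial in $n$ and $p$.*

### 3.2. Projections and Lipschitz Denoisers

Examples 2 and 3 give the following consequences. Both assume (C1), (C2), and that $\Theta$ is closed and contains $\theta^*$.

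**Corollary 1.** *Let $\Theta$ have at least two points, and let $0<\varepsilon<1$. For every fixed $\kappa$, error $\varepsilon$ is attained with probability $0.9$ from $\tilde O(W^2/\varepsilon^2)$ samples and logarithmically many projections onto $\Theta$.*

**Corollary 2.** *Suppose $D$ has an $\alpha$-Lipschitz residual. Suppose also that, at each point of $\Theta$, it has error at most $r$ with probability $0.9$ in white noise of level $\tau$. Then error $O(r+\tau)$ is attained with probability $0.9$ from $\tilde O\big(\tau^{-2}+p^{d/(d+1)}\tau^{-2/(d+1)}\big)$ samples.*

## 4. Optimality of the Sample Size

### 4.1. Black-Box Estimators

A *black-box estimator* knows $(\alpha,\kappa,\tau,r)$, sees the sample, and learns about $\Theta$ only by evaluating $D$. It may be randomized, choose its queries adaptively, and use unlimited computation.

**Theorem 2.** *Suppose $\alpha_{d-1}<\alpha<\alpha_d$ and $p^{-1/2}\le\tau\le c$. Fix either (C-Sub) or (C-White), and let*
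$$n\le c\,p^{1-1/\bar d}\,\tau^{-2/\bar d}.$$
*For every black-box estimator making at most $e^{c/\tau^2}$ calls, there are a model satisfying (C1) and (C2), a set $\Theta\ni\theta^*$, and an $(\alpha,\tau,20\tau)$-denoiser of the chosen type, for which*
$$\mathbb P\big(\|\widehat\theta-\theta^*\|\ge c\big)\ge0.9.$$

In this range of $\tau$, the second term of (3) dominates. Theorems 1 and 2 therefore match up to a factor $O(\Lambda^2)$: the error is $O(\tau)$ above that sample size and constant below it. We do not claim optimality at the boundary values $\alpha=\alpha_{d-1}$.

### 4.2. Polynomial-Time Estimators

The next result shows that the exponent survives when $\Theta$ and the code of $D$ are public. One-way functions are understood to be secure against polynomial-size circuits. Real numbers are read to polynomially many bits.

**Theorem 3.** *Assume one-way functions exist. Suppose $d\ge2$ and $\alpha_{d-1}<\alpha<\alpha_d$, and fix $0<\varepsilon<1/2$. For large $p$, there are sets $\Theta_p\subset\mathbb R^p$ with polynomial-time denoisers satisfying (C-Sub) with parameters*
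$$\big(\alpha,\ \tau=p^{-\varepsilon},\ r=Cp^{-\varepsilon/6}\big),$$
*such that the following holds. For every polynomial-time estimator using $n\le p^{1-1/d-\varepsilon}$ samples and all sufficiently large $p$, some model satisfying (C1), (C2) and $\theta^*\in\Theta_p$ has $\mathbb P(\|\widehat\theta-\theta^*\|\ge c)\ge0.9$.*

For these sets, Theorem 1 gives vanishing error in polynomial time from $\tilde O(p^{1-1/d+2\varepsilon/d})$ samples. With $\Sigma$ known, $O(p^{2\varepsilon})$ samples suffice. The sets are built for this purpose. They limit what a general reduction can do, and say nothing about a particular structure such as sparsity.

## References

Allen-Zhu, Z., Hazan, E., Hu, W., and Li, Y. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. *NIPS*, 2017.

Brennan, M. and Bresler, G. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

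Buhai, R.-D., Ding, J., and Tiegel, S. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103, 2024.

Decatur, S., Goldreich, O., and Ron, D. Computational sample complexity. *SIAM J. Comput.*, 1999.

Greenbaum, A. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.*, 1979.

Guruswami, V. and Sudan, M. Improved decoding of Reed-Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory*, 1999.

Håstad, J., Impagliazzo, R., Levin, L., and Luby, M. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

Hegde, C., Indyk, P., and Schmidt, L. Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2015.

Jain, P., Tewari, A., and Kar, P. On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS*, 2014.

Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409, 2024.

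Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

Metzler, C., Maleki, A., and Baraniuk, R. From denoising to compressed sensing. *IEEE Trans. Inf. Theory*, 2016.

Negahban, S., Ravikumar, P., Wainwright, M. J., and Yu, B. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.*, 2012.

Oymak, S., Recht, B., and Soltanolkotabi, M. Sharp time-data tradeoffs for linear inverse problems. *IEEE Trans. Inf. Theory*, 2018.

Plan, Y., Vershynin, R., and Yudovina, E. High-dimensional estimation with geometric constraints. *Inf. Inference*, 2017.

Ryu, E., Liu, J., Wang, S., Chen, X., Wang, Z., and Yin, W. Plug-and-play methods provably converge with properly trained denoisers. *ICML*, 2019.

Servedio, R. Computational sample complexity and attribute-efficient learning. *J. Comput. Syst. Sci.*, 2000.

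Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Xie, J. and Huang, D. Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. arXiv:2605.21360, 2026.

Yang, E., Lozano, A. C., and Ravikumar, P. Elementary estimators for high-dimensional linear regression. *ICML*, 2014.

# Appendix

## A. Useful Lemmas

Fix $\theta$, put $\Delta=\theta^*-\theta$, and assume $\|\Delta\|^2\le2/(1-s)$. Write $\rho=1+p/m$. For $\chi\in\mathbb R^d$, let
$$\mu(\chi)=\sum_{i=1}^d\gamma_i\,\chi_1\cdots\chi_i\,\Sigma^i\Delta.$$
On $[0,2]^d$ we have
$$\|\mu(\chi)-A\Delta\|\le C\max_i|\chi_i-1|. \tag{6}$$
Call a random $\chi$ a *scale vector* if its entries are independent $\chi^2_m/m$ variables.

**Lemma 1.** *There is a scale vector $\chi$ with the following property. Conditionally on any $\chi\in[0,2]^d$, the vector $V(\theta)-\mu(\chi)$ equals a $C\sqrt{\rho^{d-1}/m}$-sub-Gaussian vector with probability at least $1-de^{-m}$.*

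*Proof.* Put $v_0=\Delta$, $h_1=\mathbf y_1-X_1\theta$, and $h_i=X_iv_{i-1}$ for $i\ge2$. Given the earlier batches, $h_i\sim N(0,\sigma_i^2I_m)$, where $\sigma_1^2\le C$ and $\sigma_i^2\le\kappa\|v_{i-1}\|^2$ for $i\ge2$. Gaussian conditioning gives
$$X_i=h_i(\Sigma v_{i-1})^\top/\sigma_i^2+Y_i,$$
where $Y_i$ is independent of $h_i$ and has i.i.d. centered Gaussian rows with covariance at most $\Sigma$. Hence
$$v_i=\chi_i\Sigma v_{i-1}+\zeta_i,\qquad\chi_i=\frac{\|h_i\|^2}{m\sigma_i^2},\qquad\zeta_i=\frac{Y_i^\top h_i}m.$$
If $\sigma_i=0$, take $\zeta_i=0$ and draw $\chi_i$ independently.

Each $\chi_i$ is independent of the earlier batches. Given $\chi\in[0,2]^d$ and those batches, $\zeta_i$ is therefore centered Gaussian with covariance at most $2\kappa\sigma_i^2I/m$. In particular, $\|\zeta_i\|^2\le C\sigma_i^2\rho$ except with probability $e^{-m}$. By induction, $\sigma_i^2\le C\rho^{i-1}$ for all $i$, except with probability $de^{-m}$.

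Unrolling the recursion gives $V-\mu(\chi)=\sum_jM_j\zeta_j$, where the matrices $M_j$ are determined by $\chi$ and have norm at most $C$. Replace each $\zeta_j$ by $\zeta_j\mathbf 1\{\sigma_j^2\le C\rho^{j-1}\}$. The indicator is determined by earlier batches, so successive conditioning bounds the moment generating function as claimed. ∎

**Lemma 2.** *Suppose $\Delta\ne0$, $\eta\in H$, and $m\tau^2\ge C'\rho^d$ for a sufficiently large $C'$. There are a scale vector $\chi$ and a choice $t(\chi)\in\mathcal T$ for which the query $z$ in (5) satisfies*
$$d_{\rm TV}\big((\chi,z),\ (\chi,\ \theta+\eta\mu(\chi)+\tau g)\big)\le0.1,$$
*where $g\sim N(0,I_p)$ is independent of $\chi$.*

*Proof.* This time put $h_1=\mathbf y_1-X_1\theta$ and $h_j=X_j\Sigma^{j-1}\Delta$ for $j\ge2$. The entries of $h_j$ have a deterministic variance $\sigma_j^2\in(0,C]$. Write
$$h_j=\sigma_j\sqrt{m\chi_j}\,\omega_j,\qquad X_j=h_j(\Sigma^j\Delta)^\top/\sigma_j^2+Y_j,$$
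with $\omega_j$ uniform on the unit sphere of $\mathbb R^m$. All the $\chi_j,\omega_j,Y_j$ are independent. Since $X_j^\top h_j/m=\chi_j\Sigma^j\Delta+Y_j^\top h_j/m$, induction in (4) gives
$$\eta V=\eta\mu(\chi)+\sum_j\sqrt m\,B_j^\circ\omega_j,$$
where
$$B_j^\circ=\frac{\eta\,t_j^\circ}m\,\Pi_jY_j^\top,\qquad t_j^\circ=\chi_1\cdots\chi_{j-1}\sqrt{\chi_j}\,\sigma_j.$$
Let $t(\chi)$ be the point of $\mathcal T$ nearest to $t^\circ$. If the constant defining $\mathcal T$ is large enough, then $|t_j-t_j^\circ|\le1/m$ whenever $\chi\in[0,2]^d$.

*Norm bounds.* With probability $1-Ce^{-cm}$, we have $\chi\in[0,2]^d$, $\|X_j\|,\|Y_j\|\le C\sqrt{m\rho}$, and
$$\|X_{j+1}X_j^\top\|,\ \|X_{j+1}Y_j^\top\|\le Cm\sqrt\rho.$$
For the last bound, note that for fixed $M\in\mathbb R^{p\times m}$, the matrix $X_{j+1}M$ is distributed as an $m\times m$ standard Gaussian matrix times $(M^\top\Sigma M)^{1/2}$. Also,
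$$\widehat\Sigma_i\cdots\widehat\Sigma_{j+1}X_j^\top=m^{j-i}X_i^\top(X_iX_{i-1}^\top)\cdots(X_{j+1}X_j^\top).$$
On this event, then, $\|\Pi_jX_j^\top\|/m$ and $\|\Pi_jY_j^\top\|/m$ are at most $K=C\rho^{d/2}/\sqrt m$. We can make $K/\tau$ as small as we wish by increasing $C'$, so no truncation occurs. The matrix $X_j^\top X_j-Y_j^\top Y_j$ has rank at most two, while $X_j$ has rank at most $m$ and $|t_j-t_j^\circ|\le1/m$. Therefore
$$\|B_jB_j^\top-B_j^\circ B_j^{\circ\top}\|_F\le CK^2. \tag{7}$$

*Removing one batch at a time.* Define
$$Z_j=\theta+\eta\mu(\chi)+\sum_{i\ge j}\sqrt m\,B_i^\circ\omega_i+N\Big(0,\tau^2I-\sum_{i\ge j}B_iB_i^\top\Big).$$
Then $Z_1=z$, and $Z_{d+1}$ has the target law. Obtain $Z_j'$ from $Z_j$ by two changes. Replace $B_j$ by $[B_j^\circ]$ in the covariance. Replace $\sqrt m\,B_j^\circ\omega_j$ by $[B_j^\circ]R_j\omega_j$, where $R_j\ge0$ is independent with $R_j^2\sim\chi_m^2$.

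The vector $R_j\omega_j$ is standard Gaussian and independent of $\chi$, $Y_j$ and the later batches. Integrating it out shows that $(\chi,Z_j')$ and $(\chi,Z_{j+1})$ have exactly the same law.

Given all the batches and $R_j$, both $Z_j$ and $Z_j'$ are Gaussian with covariance at least $\tau^2I/2$. On the event above, their means differ by at most $CK|R_j-\sqrt m|$, and their covariances differ as in (7). Pinsker's inequality and $\mathbb E|R_j-\sqrt m|\le\sqrt2$ give
$$d_{\rm TV}\big((\chi,Z_j),(\chi,Z_{j+1})\big)\le C\big(K/\tau+K^2/\tau^2+e^{-cm}\big).$$
Sum over $j$, and note that $m\ge C'$. ∎

## B. Proof of Theorem 1

Take $L=\lceil C_L\Lambda\rceil$ and then $m=\lceil C_m\Lambda N\rceil$, with sufficiently large constants. Considering $m\ge p$ and $m<p$ separately gives
$$m\tau^2/\rho^{\bar d-1}\ge2^{-d}C_m\Lambda. \tag{8}$$
Let $F=\Delta^\top A\Delta$ and $\epsilon_0=r+\tau+\operatorname{dist}(\theta^*,\Theta)$. Initially $F\le2$. The lemmas apply as long as $F\le2$.

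*The update does not increase $F$.* Call a round *valid* if $|\langle V'-A\Delta,h\rangle|\le\tau$ for all $h\in\mathcal C$. Given the past, $\mathcal C$ is independent of $V'$ and has at most $Cm^d$ elements. By Lemma 1, (6), (8) and chi-square concentration, a round starting with $F\le2$ is valid with probability at least $1-\delta/(2L)$.

In a valid round, put $a=(\langle V',h\rangle-\tau)_+$ for the selected $h$. If $a>0$, then $\langle A\Delta,h\rangle\ge a$. Since $\|A\|\le2$,
$$F_{\rm new}=F-a\langle A\Delta,h\rangle+\tfrac14a^2h^\top Ah\le F-a^2/2. \tag{9}$$

*The denoiser supplies a descent direction.* Suppose $\|\Delta\|\ge C_1\epsilon_0$ for a large $C_1$. From $(A-I)^2\preceq s^2I$ we get
$$2\langle\Delta,A\Delta\rangle\ge\|A\Delta\|^2+(1-s^2)\|\Delta\|^2\ge2\sqrt{1-s^2}\,\|A\Delta\|\|\Delta\|.$$
So the angle between $\Delta$ and $A\Delta$ has sine at most $s$. For $\eta_0=\|\Delta\|^2/\langle\Delta,A\Delta\rangle$, the vector $\eta_0A\Delta-\Delta$ is orthogonal to $\Delta$, and hence has norm at most $s\|\eta_0A\Delta\|$. The nearest grid point $\eta\in H$ satisfies
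$$\alpha\|\eta A\Delta-\Delta\|\le(1-\nu/2)\|\eta A\Delta\|. \tag{10}$$

Apply Lemma 1 under (C-Sub), or Lemma 2 under (C-White). Use (1) conditionally on $\chi$, with $u=\theta+\eta\mu(\chi)$. By (6) and (8), with probability at least $1/2$ we have $\|u-\theta-\eta A\Delta\|\le\tau$ and, for one of the queries $z$,
$$\|D(z)-u\|\le\alpha\|u-\theta^*\|+\alpha\operatorname{dist}(\theta^*,\Theta)+r.$$
Together with (10), this gives
$$\|D(z)-\theta-\eta A\Delta\|\le(1-\nu/2)\|\eta A\Delta\|+C\epsilon_0\le(1-\nu/4)\|\eta A\Delta\|.$$
The corresponding $h\in\mathcal C$ thus satisfies $\langle h,A\Delta\rangle\ge\frac12\sqrt\nu\,\|A\Delta\|\ge c_1\|\Delta\|$. If the round is valid, then $a\ge c_1\|\Delta\|-2\tau\ge c_1\|\Delta\|/2$. By (9), $F_{\rm new}\le(1-c_1^2/16)F$.

*Conclusion.* Call a round *productive* if such a candidate exists, or $\|\Delta\|<C_1\epsilon_0$, or an earlier round was invalid. Each round is productive with conditional probability at least $1/2$. With probability at least $1-\delta$, all rounds are valid and at least $L/4$ are productive. Then $F$ never increases, and its final value is at most
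$$\max\big\{2C_1^2\epsilon_0^2,\ 2(1-c_1^2/16)^{L/4}\big\}\le C\epsilon_0^2.$$
Since $F\ge(1-s)\|\Delta\|^2$, the error bound follows. The sample size is $2dLm$. Each product in (4) can be accumulated one observation at a time, which gives the stated costs. ∎

## C. A Hard Design

Both lower bounds use a covariance that passes the signal along a chain of $d$ blocks.

**Lemma 3.** *If $\alpha>\alpha_{d-1}$, there are $\lambda_->1$, $\alpha'<\alpha$ and a symmetric tridiagonal $J\in\mathbb R^{d\times d}$ with spectrum in $[\lambda_-,\kappa]$ such that $|(J^{-1}e_1)_d|=\|J^{-1}e_1\|/\alpha'$.*

*Proof.* Choose $\lambda_-\in(1,\kappa)$ close enough to $1$ that $\alpha'=T_{d-1}\big(\frac{\kappa+\lambda_-}{\kappa-\lambda_-}\big)<\alpha$. For $d=1$, take $J=(\kappa)$.

For $d\ge2$, let $\lambda_1<\dots<\lambda_d$ be the extremal points of the degree $d-1$ Chebyshev polynomial of $[\lambda_-,\kappa]$. Let $l_i$ be their Lagrange polynomials. The signs of $l_i(0)$ alternate, so interpolating that Chebyshev polynomial gives $\sum_i|l_i(0)|=\alpha'$. Put
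$$M=\operatorname{diag}(\lambda_i),\qquad v_i=\sqrt{|l_i(0)|/\alpha'},\qquad v_i'=\operatorname{sign}(l_i(0))\,v_i.$$
Both $v$ and $v'$ are unit vectors, and $\langle v',M^jv\rangle=\mathbf 1\{j=0\}/\alpha'$ for $0\le j<d$. Apply Gram–Schmidt to $Mv,\dots,M^dv$. In the resulting basis $M$ is tridiagonal, the first vector is proportional to $Mv$, and the last is $\pm v'$. Let $J$ be $M$ written in this basis. ∎

Put $f_1=\sqrt{\lambda_--1}$. The matrix $J-f_1^2e_1e_1^\top\succeq I$ has a lower bidiagonal Cholesky factor. Denote its diagonal by $a_1,\dots,a_d$ and its subdiagonal by $f_2,\dots,f_d$. As a Schur complement of this matrix, $a_d^2$ lies in $[1,\kappa]$.

Take dimensions $q_0=\dots=q_{d-1}=q\le q_d$, isometric embeddings $U_j:\mathbb R^{q_{j-1}}\to\mathbb R^{q_j}$, and a unit vector $b_0\in\mathbb R^q$. Set $b_j=U_jb_{j-1}$. With independent standard Gaussians $g_j\in\mathbb R^{q_j}$ and $g\in\mathbb R$, define
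$$x^{(j)}=a_jg_j+f_jU_jg_{j-1}\quad(1\le j\le d),\qquad y=\frac{\langle b_0,g_0\rangle+g}{\sqrt2}. \tag{11}$$
The covariance of $x=(x^{(1)},\dots,x^{(d)})$ is orthogonally equivalent to $(J\otimes I_q)\oplus a_d^2I_{q_d-q}$. Thus (C1) and (C2) hold. Since $\operatorname{Cov}(x,y)=(f_1b_1/\sqrt2,0,\dots,0)$, the regression parameter is
$$\theta^*=(\beta_1b_1,\dots,\beta_db_d),\qquad\beta=f_1J^{-1}e_1/\sqrt2.$$
Write $R=\|\beta\|\in(0,1]$, so that $|\beta_d|=R/\alpha'$. We identify $b_j$ with its embedding in block $j$.

Call $u$ *critical* for $\theta^*$ if $\|u\|>\alpha\|u-\theta^*\|$. The critical points form the open ball with center $\alpha^2\theta^*/(\alpha^2-1)$ and radius $\alpha R/(\alpha^2-1)$. Every critical $u$ therefore satisfies
$$\|u\|\le\frac\alpha{\alpha-1},\qquad\operatorname{sign}(\beta_d)\langle u,b_d\rangle\ge2c_*:=\frac{\alpha R(\alpha/\alpha'-1)}{\alpha^2-1}>0. \tag{12}$$

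For $n$ samples, let $G_j$ be the matrix whose rows are the copies of $g_j$. Let $P_j$ project onto its row space, and put $\varrho=\sqrt{n/q}$. We use the following consequence of the standard singular value bounds for Gaussian matrices.

**Fact.** *For every $K$ there is $C_K$ with the following property. If $P$ is a uniformly random rank-$n$ projection in $\mathbb R^q$, and $M$ is a fixed matrix of rank at most $n$ and norm at most one, then $\|PM\|\le C_K\varrho$ with probability at least $1-e^{-Kn}$.*

## D. Proof of Theorem 2

Use (11) with $q=\lfloor p/(d+1)\rfloor$ and $q_d=p-(d-1)q\ge2q$. Draw $b_0,U_1,\dots,U_d$ independently and uniformly. It suffices to bound the success probability averaged over this choice. Since $\tau^2p\ge1$, the hypothesis gives $n\le cp\le q/2$.

*The denoiser.* Let $\Theta=\{0,\theta^*\}$. Say that $z$ *passes* if
$$\|z\|\le C_2\tau\sqrt p\qquad\text{and}\qquad|\langle z,b_d\rangle|\ge c_*.$$
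Under (C-White), require also
$$\|U_d^\top z^{(d)}\|^2-\frac q{q_d}\|z^{(d)}\|^2\le C_2(1+\tau^2\sqrt p). \tag{13}$$
Let $D(z)$ be the nearest point of $\Theta$ if $z$ passes, and $0$ otherwise.

By (2), the nearest point satisfies the inequality in (1) with $r=20\tau$ with probability $0.99$. If $u$ is not critical, the answer $0$ satisfies it too. If $u$ is critical, then $u+\xi$ passes with probability $0.95$, by (12) and Chebyshev's inequality, for large $C_2$ and small $\tau$. For (13), we use that its quadratic form has trace zero and operator norm at most one. Hence $D$ is a denoiser of the required type.

*What the sample reveals.* Let $\mathcal F$ be generated by all the $G_j$, all the $U_jP_{j-1}$, the vector $P_0b_0$, the copies of $g$, and the estimator's random choices. The sample is $\mathcal F$-measurable.

Given $\mathcal F$, the objects $b_0,U_1,\dots,U_d$ remain independent. The restriction of $U_j$ to $\ker P_{j-1}$ is a uniform isometric embedding into the orthogonal complement of $\operatorname{range}(U_jP_{j-1})$. By the Fact, the $\mathcal F$-measurable event
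$$\|P_0b_0\|\le C\varrho,\qquad\|P_jU_jP_{j-1}\|\le C\varrho\quad(1\le j<d) \tag{14}$$
has probability at least $0.99$. Condition on $\mathcal F$ and assume (14).

Let $z$ be $\mathcal F$-measurable. Define $z_d=z^{(d)}$ and $z_{j-1}=(U_jP_{j-1})^\top z_j$. These vectors are also $\mathcal F$-measurable, and
$$\langle z_j,b_j\rangle=\langle z_{j-1},b_{j-1}\rangle+\langle z_j,U_j(I-P_{j-1})b_{j-1}\rangle.$$
Given $b_{j-1}$, the vector $U_j(I-P_{j-1})b_{j-1}$ has norm at most one and a uniform direction in a space of dimension at least $q/2$. For $j<d$ we have $z_j=P_jz_j$, so (14) gives $|\langle z_0,b_0\rangle|\le C\varrho^d\|z_{d-1}\|$. Thus, for $t\ge1$, with probability $1-Ce^{-t^2}$,
$$|\langle z,b_d\rangle|\le C\varrho^d\|z_{d-1}\|+Ct\|z\|/\sqrt p. \tag{15}$$

*A fixed query is unlikely to pass.* Take $t=c_0/\tau$, with $c_0$ a small constant. We may assume $\|z\|\le C_2\tau\sqrt p$, so the last term of (15) is below $c_*/2$. It remains to make the first term smaller than $c_*/2$.

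Under (C-Sub), its square is at most $C\tau^2p\,(n/p)^d\le Cc^d$, which suffices for small $c$.

Under (C-White), write
$$\|U_d^\top z_d\|^2=\|z_{d-1}\|^2+B\big(\|z_d\|^2-\|z_{d-1}\|^2\big).$$
Here $B$ is the squared norm of $q-n$ coordinates of a uniform unit vector in dimension $q_d-n$. By concentration on the sphere, $B\ge q/q_d-C(n/p+t/\sqrt p)$ except with probability $2e^{-t^2}$. Since $q/q_d\le1/2$, condition (13) then forces
$$\|z_{d-1}\|^2\le C(\tau^2n+\tau^2t\sqrt p+1)\le C(\tau^2n+\tau\sqrt p).$$
The square of the first term in (15) is therefore at most
$$C\big(\tau^2p\,(n/p)^{d+1}+\tau\sqrt p\,(n/p)^d\big)\le Cc^d.$$
We used $n/p\le c(\tau^2p)^{-1/(d+1)}$, $\tau^2p\ge1$ and $d/(d+1)\ge1/2$.

In both cases, $z$ passes with conditional probability at most $Ce^{-c_0^2/\tau^2}$.

*Adaptive queries.* Run the estimator with every query answered by $0$. Its queries and its output are then $\mathcal F$-measurable. For small $c$, a union bound shows that none of the at most $e^{c/\tau^2}$ queries passes, with conditional probability $0.99$. On that event, the run coincides with the real one.

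Finally, apply the argument for (15) to each block of the output. With conditional probability $0.99$,
$$|\langle\widehat\theta,\theta^*\rangle|\le C(\varrho+t/\sqrt p)\|\widehat\theta\|\le R\|\widehat\theta\|/2,$$
because $\varrho\le C\sqrt c$ and $t/\sqrt p\le c_0$. This implies $\|\widehat\theta-\theta^*\|\ge R/2$. ∎

## E. Proof of Theorem 3

In this section $q_d=q$. We first show that the sample hides the last block of the parameter.

**Lemma 4.** *Let $d\ge2$ and $n\le cq$. For a unit vector $e$, let $\mathbb P_e$ be the law of $n$ samples from (11) when the $U_j$ are independent uniform orthogonal matrices and $b_d=e$. For any unit vectors $e,e'$,*
$$d_{\rm TV}(\mathbb P_e,\mathbb P_{e'})\le C\sqrt q\,\varrho^d+Ce^{-n}.$$

*Proof.* Here $b_{j-1}=U_j^\top b_j$. Condition on all the $G_j$ and $U_jP_{j-1}$. They determine the design, and their law does not depend on $e$. Put $\phi_j=P_jb_j$. Then $\phi_{d-1}=(U_dP_{d-1})^\top e$, and for $1\le j<d$,
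$$\phi_{j-1}=(U_jP_{j-1})^\top\Big(\phi_j+\sqrt{1-\|\phi_j\|^2}\;\omega_j\Big).$$
The $\omega_j$ are independent uniform unit vectors in $\ker P_j$, because the conditional law of $U_{j+1}$ is invariant under rotations of $\ker P_j$.

Couple the recursions for $e$ and $e'$ by using the same $\omega_j$. Except with probability $Ce^{-n}$, we have $\|G_0\|\le C\sqrt q$, and each of
$$\|\phi_{d-1}\|,\quad\|\phi'_{d-1}\|,\quad\|P_jU_jP_{j-1}\|,\quad\|(U_jP_{j-1})^\top\omega_j\|$$
is at most $C\varrho$. All the $\phi_j,\phi_j'$ then have norm at most $1/2$, and on that ball $\sqrt{1-\|\phi\|^2}$ is $1$-Lipschitz. Each step therefore multiplies $\|\phi_j-\phi_j'\|$ by at most $C\varrho$, so $\|\phi_0-\phi_0'\|\le C\varrho^d$.

The response vector is $G_0\phi_0/\sqrt2$ plus independent $N(0,I/2)$ noise. The two conditional laws thus differ in total variation by at most $C\sqrt q\,\varrho^d$. ∎

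Let $\ell=\lfloor p^{\varepsilon/3}\rfloor$ and $q=\lfloor p/(d\ell)\rfloor$. We may assume $n=\lfloor p^{1-1/d-\varepsilon}\rfloor$. To a seed $\mathsf s\in\{0,1\}^\ell$ we attach two objects.

*The body.* One-way functions give pseudorandom generators of any polynomial stretch (Håstad et al., 1999). Feed the generator's output on $\mathsf s$ to a sampler for $d-1$ independent uniform unit vectors in $\mathbb R^q$. Call the results $\Gamma_1(\mathsf s),\dots,\Gamma_{d-1}(\mathsf s)$. Sampling to exponentially fine precision changes all probabilities below by $o(1)$, since the joint covariance of $(x,y)$ is bounded below.

*The key.* Let $\mathbb F$ be a prime field of size between $C_3\ell$ and $2C_3\ell$. Read $\mathsf s$ as the coefficients of a polynomial of degree less than $\ell$ over $\mathbb F$. Let $E(\mathsf s)\in\mathbb R^{\mathbb F\times\mathbb F}\subseteq\mathbb R^q$ be the indicator of its graph, scaled to unit norm.

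This code can be list decoded from constant correlation. Suppose $z\in\mathbb R^{\mathbb F\times\mathbb F}$ satisfies $\|z\|\le K$ and $\langle z,E(\mathsf s)\rangle\ge\gamma$, for fixed constants $K,\gamma>0$. The set $S$ of entries of $z$ that are at least $\gamma/(2\sqrt{|\mathbb F|})$ has size at most $4K^2|\mathbb F|/\gamma^2$. By Cauchy–Schwarz, it contains at least $\gamma^2|\mathbb F|/(4K^2)$ points of the graph. The algorithm of Guruswami and Sudan (1999) lists, in polynomial time, all polynomials of degree less than $\ell$ passing through more than $\sqrt{\ell|S|}$ points of $S$. For large $C_3$, this list contains $\mathsf s$.

*The set.* Divide the coordinates into $\ell$ copies of the $d$ blocks in (11). Leftover coordinates have coefficient zero and independent standard Gaussian covariates. For $2\le i\le\ell$, let *group $i$* consist of blocks $1,\dots,d-1$ of copy $i$ together with block $d$ of copy $i-1$. Group $1$ consists of the remaining $d$ blocks.

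Let $\Theta_p$ be a product over groups. Its first factor is the ball of radius $\ell^{-1/2}$. Each other factor consists of $0$ and the points
$$v(\mathsf s)=\ell^{-1/2}\big(\beta_1\Gamma_1(\mathsf s),\dots,\beta_{d-1}\Gamma_{d-1}(\mathsf s),\ \beta_dE(\mathsf s)\big),\qquad\mathsf s\in\{0,1\}^\ell.$$

*The denoiser.* Output zero on group $1$ and on leftover coordinates. In each other group, multiply the $|\mathbb F|^2$ key coordinates by $\operatorname{sign}(\beta_d)\sqrt\ell$ and list decode. Output the nearest point among $0$ and the listed $v(\mathsf s)$.

Since $\tau\le\ell^{-3}$, two bounds hold together with probability $0.9$. The noise on all key coordinates has norm at most $C\tau\ell^{3/2}=o(\ell^{-1/2})$. In every finite factor, the supremum in (2) is at most $C\tau\sqrt\ell$.

Let $u_i$ be the restriction of $u$ to group $i\ge2$, and let $v$ be its nearest point in that factor. If $\|u_i\|\le\alpha\|u_i-v\|$, the candidate $0$ is within a factor $\alpha$ of optimal. Otherwise $\sqrt\ell\,u_i$ is critical for $\sqrt\ell\,v$, and (12) shows that $v$ is listed. In both cases, (2) bounds the error in the group by $\alpha\|u_i-v\|+C\tau\sqrt\ell$. Minkowski's inequality gives (1) with
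$$r=C\tau\ell+\ell^{-1/2}\le Cp^{-\varepsilon/6}.$$

*The regression instance.* Draw independent seeds $\mathsf s_1,\dots,\mathsf s_{\ell+1}$. In copy $i$, take
$$b_j=\Gamma_j(\mathsf s_i)\quad(1\le j<d),\qquad b_d=E(\mathsf s_{i+1}).$$
Draw $b_0$ uniformly, and draw each $U_j$ uniformly subject to $U_jb_{j-1}=b_j$. Given these parameters, sample the copies of (11) independently. Concatenate their covariates, and take $\ell^{-1/2}$ times the sum of their responses. This model can be sampled in polynomial time. It satisfies (C1) and (C2), and $\theta^*\in\Theta_p$.

*Hardness.* Suppose that, for infinitely many $p$, a polynomial-time estimator has error at most $|\beta_d|/4$ with probability at least $0.1$ on every such model. Whenever it succeeds, at least three quarters of the indices $i$ satisfy
$$\big\|\sqrt\ell\,\widehat\theta^{(i,d)}/\beta_d-E(\mathsf s_{i+1})\big\|\le1/2,$$
where $\widehat\theta^{(i,d)}$ is block $d$ of copy $i$. So for some $i$, list decoding this block produces a list containing $\mathsf s_{i+1}$ with probability at least $3/40$.

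For $k=1,\dots,i$ in turn, make two changes to copy $k$.

1. Replace the vectors $\Gamma_j(\mathsf s_k)$ by independent uniform unit vectors. At this stage $\mathsf s_k$ occurs nowhere else, and success can be checked knowing only $\mathsf s_{i+1}$. By pseudorandomness, the success probability changes negligibly.
2. Replace $E(\mathsf s_{k+1})$ by a fixed unit vector. After the first change, the $U_j$ of this copy are independent and uniform, so Lemma 4 applies conditionally on the seeds.

We have $n/q^{1-1/d}\le C\ell^{-2}$, and hence $\sqrt q\,\varrho^d\le C\ell^{-d}$. The changes of the second kind therefore cost at most $C\ell(\ell^{-d}+e^{-n})=o(1)$ in total.

In the final experiment, the sample depends on $\mathsf s_{i+1}$ only through the generator's output on that seed. A polynomial-size circuit given this output can simulate the experiment and list the seed with constant probability. Checking the listed seeds distinguishes the output from a uniform string, which contradicts pseudorandomness. ∎
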